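\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\FF{\mathbb{F}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\eu{\mathrm{e}}
\DeclareMathOperator{\rank}{rank}

\title{On Random Network Coding, Link Failures and Increasing Subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The standard lower bounds on the success probability of random
  linear network coding deteriorate as the network grows. This paper
  shows that in any acyclic network, with coefficients chosen
  uniformly from $\FF_q$, the rank received by a sink stochastically
  dominates the max-flow that remains when the coded links fail
  independently with probability $1/q$. A product bound holds for
  $d\leq q$ sinks. A refinement of the method determines the rank lost
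  by random coding on the $n\times n$ directed grid with $2n$ inputs
  and $2n$ outputs. The loss is asymptotic to $2n/\sqrt q$ when
  $1\ll q\ll n^2$, and has Tracy--Widom fluctuations when
  $n^{4/3}\ll q\ll n^2$. On this grid the rank grows linearly with $n$
  over every finite field except $\FF_2$, where its mean is bounded.
\end{abstract}

\section{Introduction}
Coding inside a network achieves the max-flow bound for multicast
\cite{AhlCai00}, and linear codes are sufficient
\cite{LiYeu03,KoeMed03}. Ho et al.\ \cite{HoMed06} showed that the
coefficients may be drawn at random. If the multicast is feasible and
$q>d$, then all $d$ sinks decode with probability at least
\begin{equation}\label{eq:ho}
  \left(1-\frac dq\right)^{\nu},
\end{equation}
where $\nu$ is the largest number of randomly coded edges in a flow
solution for one sink. Tauste Campo and Grant \cite{TauGra07} proposed
the bound
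\begin{equation}\label{eq:tg}
  \left(1-\frac 1q\right)^{\eta}
\end{equation}
for networks solvable over $\FF_q$, where $\eta$ counts all randomly
coded edges. They also conjectured that certain large random networks
need only a field whose size does not grow with the network.

Later bounds use the monomials of the determinant \cite{GeiMat08}, or
the nodes along a fixed flow \cite{GuaFu10,GuaFu13}. Balli, Yan and
Zhang \cite{BalYan09} exploit spare capacity, by setting it against
the dimensions that may be lost at all internal nodes together. These
bounds do not take into account that losses in different places need
not add up.

Expression (\ref{eq:tg}) is not valid in general for several sinks
(Section \ref{sec:example}), but it has a suggestive form. It is the
probability that \emph{no link fails}, if each coded link fails
independently with probability $1/q$. A network can usually survive
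some failures. We therefore ask whether random coding over $\FF_q$ is
always as reliable as optimal routing around such failures.

For each sink the answer is yes. We consider acyclic networks in which
every non-source edge either carries a uniformly random combination of
the signals at its tail, or repeats the only signal at its tail. Let
$M_\beta$ be the transfer matrix to sink $\beta$. Let $\Phi_\beta(p)$
be the max-flow from the $r$ unit-rate sources to that sink when each
randomly coded edge survives independently with probability $p$.

\begin{theorem}\label{thm:main}
  For every sink $\beta$ and every integer $k$,
  \begin{equation}\label{eq:lower}
    \Pr(\rank M_\beta\geq k)\geq
    \Pr\left(\Phi_\beta(1-1/q)\geq k\right),
  \end{equation}
  with equality if $r=1$. If the tails of the randomly coded edges
  have in-degree at most $\Delta$, then
  \begin{equation}\label{eq:upper}
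    \Pr(\rank M_\beta\geq k)\leq
    \Pr\left(\Phi_\beta(1-q^{-\Delta})\geq k\right).
  \end{equation}
  For $d\leq q$ sinks and any integers $k_1,\dots,k_d$,
  \begin{equation}\label{eq:product}
    \Pr(\rank M_\beta\geq k_\beta\ \forall\beta)\geq
    \prod_{\beta=1}^d\Pr\left(\Phi_\beta(p_d)\geq k_\beta\right),
  \end{equation}
  where $p_d=\left[(1-1/q)(1-(d-1)/q)\right]^{1/d}$.
\end{theorem}

Keeping only one flow per sink in (\ref{eq:product}) already gives
(\ref{eq:ho}) for this model, since $p_d^{\,d}\geq1-d/q$. The theorem
also tells us when the field need not grow. Take any family of
single-sink networks with bounded in-degree at the coding nodes. By
(\ref{eq:lower}) and (\ref{eq:upper}), one field achieves a prescribed
success probability throughout the family \emph{if and only if} the
required flow survives, with that probability, some fixed positive
rate of link failures.

The method can also give sharp constants. Let $\Gamma_n$ be the grid
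with nodes $\{1,\dots,n\}^2$. Each node receives from the west and
south, applies an independent uniform $2\times2$ matrix over $\FF_q$,
and transmits east and north. The $2n$ edges entering the grid carry
separate messages, and the $2n$ edges leaving it go to one sink. Write
$M$ for the transfer matrix and $D=2n-\rank M$ for the loss. An
\emph{antichain} is a set of nodes, no two of which are joined by a
directed path. Let $L$ be the largest size of an antichain of nodes
whose matrices are singular.

\begin{theorem}\label{thm:grid}
  On $\Gamma_n$ we always have $D\geq L$, and
  \begin{equation}\label{eq:antichain}
    \EE(D-L)\leq Cnq^{-2/3}
  \end{equation}
  for all $n$ and $q$, with an absolute constant $C$. If $q\to\infty$
  and $n^2/q\to\infty$, then $D/(2n/\sqrt q)\to1$ in probability. If
  in addition $q/n^{4/3}\to\infty$, then
  \begin{equation}\label{eq:tw}
    \frac{D-2n/\sqrt q}{(n/\sqrt q)^{1/3}}
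  \end{equation}
  converges in distribution to the GUE Tracy--Widom law.
\end{theorem}

The grid has about $n^2/q$ singular nodes. Adding up their losses
gives no information when $q\ll n$. Theorem \ref{thm:grid} shows that,
for $1\ll q\ll n^2$, the true loss is twice the square root of their
number. For small fields we find exactly where a positive rate begins.

\begin{theorem}\label{thm:small}
  There are absolute constants $c,C>0$ such that on $\Gamma_n$,
  $\EE\rank M\leq C$ if $q=2$, while
  $\Pr(\rank M\geq cn)\geq1-C\eu^{-cn}$ for every $q\geq3$.
\end{theorem}

The proofs turn a network with failures into a coded network, one edge
or node at a time, in the manner of Lindeberg's replacement method.
Each step keeps the vectors on a system of paths independent, which is
the idea behind the algorithm of Jaggi et al.\ \cite{JagSan05}. The
difference is that the paths are chosen afresh at every step. A
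related connection between directed percolation and information loss
in noisy random circuits has been studied in physics \cite{LyoCho22}.

Section \ref{sec:model} fixes the model and Section \ref{sec:bound}
proves Theorem \ref{thm:main}. Section \ref{sec:example} applies it to
two standard networks. Section \ref{sec:grid} proves Theorems
\ref{thm:grid} and \ref{thm:small}.

\section{Coding and Failure Model}\label{sec:model}
A network is a finite directed acyclic graph with unit capacity edges,
possibly parallel. The sinks $t_1,\dots,t_d$ have no outgoing edges.
Each edge $e$ carries a global coding vector $g_e\in\FF_q^r$, and is
of one of three kinds.
\begin{itemize}
\item The $r$ \emph{source edges} enter the network from outside and
  carry the $r$ standard basis vectors.
\item A \emph{random edge} carries $g_e=\sum_fF_{fe}g_f$, summed over
  the edges $f$ entering its tail. All coefficients $F_{fe}$ are
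  independent and uniform on $\FF_q$.
\item A \emph{copy edge} leaves a node of in-degree one and repeats
  the vector entering that node.
\end{itemize}
The columns of $M_\beta$ are the vectors entering $t_\beta$, and this
sink decodes when $\rank M_\beta=r$. Order the edges ancestrally.
Given the earlier vectors, the vector on a random edge is uniform on
the span of the vectors entering its tail.

In the failure model, each random edge is kept independently with
probability $p$. Source and copy edges never fail. Then
$\Phi_\beta(p)$ is the largest number of edge-disjoint surviving paths
that start with source edges and end at $t_\beta$.

For planar networks we use the following form of the max-flow min-cut
theorem \cite{Has81}. Join the source edges at a common source, and
suppose that this source and the sink lie on the outer face, which
they divide into two parts. The max-flow equals the least cost of a
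self-avoiding path of faces from one part to the other. Crossing an
edge costs its capacity if the edge points from the source side of the
path to the sink side, and costs nothing otherwise. We call these
\emph{forward} and \emph{backward} steps. Deleted edges remain in the
drawing with capacity zero. In our grids the path runs from the
north-west part to the south-east part, and steps east or south are
forward.

All constants in $O(\cdot)$ notation are absolute.

\section{The Comparison Bound}\label{sec:bound}
We need networks in which only an initial part has been coded.

\begin{definition}
  A \emph{partially coded network} $H$ is an acyclic network with a
  chosen sink, in which some edges, called \emph{inputs}, have no tail
  and carry fixed vectors of $\FF_q^r$. A \emph{$k$-system} is a set
  of $k$ edge-disjoint paths to the sink that start with inputs
  carrying linearly independent vectors. For a given target $k$, we
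  call $H$ \emph{good} if it has a $k$-system.
\end{definition}

Suppose that all edges entering a node $v$ are inputs, and let $U$ be
the span of their vectors. For an edge $e$ leaving $v$ and $g\in U$,
let $H[e,g]$ be the result of detaching $e$ from $v$ and making it an
input with vector $g$.

\begin{lemma}\label{lem:step}
  If $H-e$ is good, then $H[e,g]$ is good for every $g$. If $H$ is
  good and $H-e$ is not, there is a proper subspace $W$ of $U$ such
  that $H[e,g]$ is good for every $g\in U\setminus W$.
\end{lemma}
\begin{IEEEproof}
  The first claim holds because $H[e,g]$ contains $H-e$. For the
  second, take a $k$-system of $H$. One of its paths uses $e$,
  immediately after an input with some vector $u\in U$. Let $W$ be the
  intersection of $U$ with the span of the other $k-1$ starting
  vectors. Then $u\notin W$, so $W$ is proper. For $g\in U\setminus W$,
  dropping the first edge of this path gives a $k$-system of $H[e,g]$.
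\end{IEEEproof}

\begin{lemma}\label{lem:avoid}
  Let $0\leq m\leq d\leq q$. A uniform vector of $U$ avoids $m$ given
  proper subspaces with probability at least $p_d^{\,m}$.
\end{lemma}
\begin{IEEEproof}
  Enlarge the subspaces to hyperplanes. Each hyperplane after the
  first covers at most a fraction $1/q$ of the complement of the
  first. The probability is therefore at least $h(m)$, where $h(0)=1$
  and $h(m)=(1-1/q)(1-(m-1)/q)$ for $m\geq1$. The ratios $h(m+1)/h(m)$
  are non-increasing for $0\leq m<d$, so $h(m)\geq h(d)^{m/d}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
  We start with (\ref{eq:product}). Let $e_1,\dots,e_N$ be the
  non-source edges in ancestral order. Independently of the code, draw
  $d$ independent failure patterns with survival probability $p_d$.
  Define $H_\beta^j$, with sink $t_\beta$ and target $k_\beta$, as
  follows. The source edges and $e_1,\dots,e_j$ are inputs carrying
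  their actual coding vectors. Later edges are kept or deleted
  according to pattern $\beta$.

  Let $\mathsf E_j$ be the event that $H_1^j,\dots,H_d^j$ are all
  good. The right side of (\ref{eq:product}) is $\Pr(\mathsf E_0)$ and
  the left side is $\Pr(\mathsf E_N)$. It suffices to show that
  $\Pr(\mathsf E_{j-1})\leq\Pr(\mathsf E_j)$.

  Condition on the code before $e=e_j$ and on the patterns after $e$.
  Let $H_\beta$ be $H_\beta^{j-1}$ with $e$ present. It is determined
  by the conditioning. The edges entering the tail of $e$ are inputs,
  and their span $U$ is the same for all $\beta$. If some $H_\beta$ is
  not good, then $\mathsf E_{j-1}$ is impossible. Otherwise let $m$ be
  the number of $\beta$ for which $H_\beta-e$ is not good. By Lemma
  \ref{lem:step}, $\mathsf E_j$ holds whenever $g_e$ avoids $m$ fixed
  proper subspaces of $U$.

  If $e$ is a copy edge, then $g_e$ spans $U$ and $\mathsf E_j$ is
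  certain. If $e$ is random, then $\mathsf E_{j-1}$ has conditional
  probability $p_d^{\,m}$, and by Lemma \ref{lem:avoid} that of
  $\mathsf E_j$ is no smaller. This proves (\ref{eq:product}).
  Applying it to a single sink gives (\ref{eq:lower}).

  Now let $r=1$. Given the earlier vectors, a random edge is non-zero
  with probability $1-1/q$ if a non-zero edge enters its tail, and is
  zero otherwise. The non-zero edges thus have the same law as the
  surviving edges reachable from the source. This gives equality in
  (\ref{eq:lower}).

  Finally, the random edges have all their coefficients equal to zero
  independently, each with probability at least $q^{-\Delta}$.
  Deleting these edges does not change the rank, which is at most the
  max-flow of what remains. This gives (\ref{eq:upper}).
\end{IEEEproof}

\section{Examples: The Butterfly and the Rectangular Grid}
\label{sec:example}
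Consider the butterfly network in which only the bottleneck edge is
random, so that $\eta=1$. This edge carries $ax_1+bx_2$. One sink also
receives $x_1$, and the other also receives $x_2$. Both decode exactly
when $ab\neq0$, which has probability $(1-1/q)^2$. Hence (\ref{eq:tg})
fails over every field, while (\ref{eq:product}) is an equality.

Next consider the rectangular grid of \cite{HoMed06}, on the nodes
$\{0,\dots,n\}^2$ with edges directed east and north. The two edges
leaving the origin are source edges, the other nodes on the axes copy,
and all remaining edges are random. For the receiver at $(n,n)$, the
bound on the success probability in \cite{HoMed06} is
$(1-1/q)^{4n-4}$. We show that the probability is in fact
\begin{equation}\label{eq:uniform}
  1-O(1/q)\quad\text{uniformly in } n.
\end{equation}

By (\ref{eq:lower}), it is enough to bound the probability that some
path of faces has cost at most one. Such a path enters the square
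through the left or top side and leaves through the bottom or right
side. A path from left to bottom costs at least two, since edges on
the axes never fail. Any other path with $\ell$ steps either has
$\ell>n$, or enters through one of the $\ell$ top edges nearest the
receiver. There are at most $2\ell3^\ell$ of these paths.

The positions of the endpoints show that each of them has at least two
more forward than backward steps, so at least $\ell/2+1$ steps are
forward. The probability that at most one of the corresponding edges
survives is at most $\ell q^{-\ell/2}$. For $q\geq16$,
\begin{equation*}
  \sum_{\ell\geq2}2\ell^2\left(3/\sqrt q\right)^\ell=O(1/q).
\end{equation*}
This proves (\ref{eq:uniform}), which is trivial for smaller $q$.

\section{Large Grids}\label{sec:grid}
We now turn to $\Gamma_n$. The matrix at a node is singular with
probability
\begin{equation*}
  \varepsilon=1-(1-q^{-1})(1-q^{-2})\geq1/q.
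\end{equation*}
Theorem \ref{thm:main} places two possible failures at each node, each
of probability $1/q$. That is twice too many for the sharp constant,
so we first construct a model with one defect per node.

\subsection{A finer comparison}
\emph{Mark} each node independently with probability $\varepsilon$.
More precisely, give it a \emph{heavy} mark with probability $q^{-2}$
and a \emph{light} mark with probability $\varepsilon-q^{-2}$. The
\emph{cell} of $v=(x,y)$ is the unit square with south-west corner
$v$. A marked node is \emph{pinched} if its mark is light, $x,y<n$,
and its east and north neighbours are unmarked. Any other marked node
is \emph{dead}.

At a dead node, delete both outgoing edges. At a pinched node, delete
all four sides of its cell and add a diagonal edge from $(x,y)$ to
$(x+1,y+1)$. The condition on the neighbours ensures that no edge is
deleted by two of these operations. Let $\Phi^*$ be the max-flow of
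the resulting network.

\begin{lemma}\label{lem:pinch}
  $\Pr(\rank M\geq k)\geq\Pr(\Phi^*\geq k)$ for every $k$.
\end{lemma}
\begin{IEEEproof}
  Order the nodes ancestrally as $v_1,\dots,v_{n^2}$. In $H^j$, let
  the source edges and the edges leaving $v_1,\dots,v_j$ be inputs
  with their actual vectors, and perform the operations at the later
  nodes only. These operations depend only on the marks of later
  nodes, and affect only edges leaving later nodes. We show that $H^j$
  is at least as likely to be good as $H^{j-1}$.

  Condition on the code before $v=v_j$ and the marks after $v$. Let
  $H$ be $H^{j-1}$ with no operation at $v$. In $H$, two inputs enter
  $v$ and two edges $e,e'$ leave it.

  If $v$ is marked and $H^{j-1}$ is good, then both $H-e$ and $H-e'$
  are good. This is clear for a dead node. For a pinched node, all
  four sides of the cell are present in $H$, and a path using the
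  diagonal can be rerouted around either side of the cell. There are
  now four cases.

  1) $H$ is not good. Then $H^{j-1}$ is never good.

  2) $H-e-e'$ is good. Then $H^j$ is always good.

  3) $H-e$ and $H-e'$ are good, but $H-e-e'$ is not. A heavy mark at
  $v$ prevents $H^{j-1}$ from being good, so it is good with
  probability at most $1-q^{-2}$. Apply Lemma \ref{lem:step} to $e$ in
  $H-e'$, and to $e'$ in $H-e$. We find that $H^j$ is good unless the
  independent vectors $g_e$ and $g_{e'}$ both fall in prescribed
  proper subspaces. This has probability at most $q^{-2}$.

  4) $H$ is good, but one of $H-e$, $H-e'$ is not. Any mark at $v$
  prevents $H^{j-1}$ from being good, so it is good with probability
  $1-\varepsilon$. Fix a $k$-system of $H$. If it uses only one of
  $e,e'$, delete the other and apply Lemma \ref{lem:step}. Then $H^j$
  is good with probability at least $1-1/q\geq1-\varepsilon$. If it
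  uses both, then two of its paths start with the two inputs at $v$.
  An invertible matrix at $v$ preserves the span of their vectors, so
  again $H^j$ is good with probability at least $1-\varepsilon$.

  The lemma follows on comparing $H^0$ with $H^{n^2}$.
\end{IEEEproof}

The modified network is planar. Its faces are the cells $(x,y)$ with
$0\leq x,y\leq n$, except that each pinched cell is split into two
triangles. Fix a self-avoiding path of faces of cost $\Phi^*$ from
cell $(0,n)$ to cell $(n,0)$. Suppose that it makes $B_1$ steps west
and $B_2$ steps north between cells, and put $B=B_1+B_2$. Suppose also
that it visits the cells of $m$ marked nodes, of which $m'$ are dead.

\begin{lemma}\label{lem:cut}
  We have $B\leq4m$ and
  \begin{equation}\label{eq:cut}
    2n-\Phi^*\leq m+m'-B/2.
  \end{equation}
\end{lemma}
\begin{IEEEproof}
  The path makes $2n+B$ forward steps between cells. Define the
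  \emph{gain} of a marked node as the number of edges deleted by its
  operation that are crossed forward, less any cost of crossing its
  diagonal. Then $2n-\Phi^*$ is the total gain minus $B$. A node whose
  cell is not visited has no gain, and a dead node has gain at most
  two.

  Consider a pinched cell. If the path crosses the diagonal, the gain
  is $2-1=1$ for a forward crossing and $0$ for a backward one.
  Otherwise, each triangle visited accounts for one forward and one
  backward crossing of the sides of the cell. So the gain exceeds one
  only if it equals two and two sides are crossed backward. Pinched
  cells share no sides, so this happens at most $B/2$ times.

  The total gain is thus at most $m+m'+B/2$, which gives
  (\ref{eq:cut}). Since $\Phi^*\leq2n$ and $m'\leq m$, it follows that
  $B\leq4m$.
\end{IEEEproof}

\subsection{Nearly increasing sequences}
We must show that backward steps gain little. In this subsection and
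the next, reflect the second coordinate, $y\mapsto n+1-y$. Antichains
then become sequences that increase strictly in both coordinates.

Take a Poisson process on $(0,n]^2$ of intensity
\begin{equation*}
  \theta=-\log(1-\varepsilon)=q^{-1}+O(q^{-2}).
\end{equation*}
Assign each point to a node by rounding its coordinates up. Nodes are
occupied independently with probability $\varepsilon$, so we may take
the occupied nodes to be the marked ones. Put $K=20\eu$. We assume
that $q$ is large enough for $K^2\theta\leq1/2$. For the remaining
$q$, (\ref{eq:antichain}) follows from $D\leq2n$.

The \emph{descent} of an integer sequence $(a_i)$ is
$\sum_i\max(a_i-a_{i+1},0)$. It cannot increase on passing to a
subsequence. A term is a \emph{record} if it is strictly larger than
all earlier terms.

The number of vectors in $\ZZ^j$ with $\ell_1$ norm at most $V$ is at
most
\begin{equation}\label{eq:ball}
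  2^j\binom{V+j}{j}\leq\left(2\eu(1+V/j)\right)^j.
\end{equation}
A sequence in $\{1,\dots,n\}$ with descent $b$ has increments,
starting from zero, of norm at most $n+2b$. Hence the number of such
sequences of length $j$ is at most
\begin{align}
  (Kn/j)^j&\quad\text{for } j\leq n,\ \text{descent}\leq4n,
  \label{eq:short}\\
  K^j&\quad\text{for } j>n,\ \text{descent}\leq4j.\label{eq:long}
\end{align}
We also use a simple estimate for a non-negative integer random
variable $X$. If $\Pr(X=j)\leq(b/j)^j$ for all $j>2b$, then
\begin{equation}\label{eq:mean}
  \EE X\leq2b+b\sum_{j\geq1}2^{1-j}=4b.
\end{equation}

Let $X_1$ be the largest $J\geq0$ for which there is a sequence of at
most $n$ distinct Poisson points with the following two properties.
Its rounded first coordinates have exactly $J$ non-records and descent
at most $2J$. Its rounded second coordinates have descent at most
$4n$. Define $X_2$ by exchanging the coordinates.

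\begin{lemma}\label{lem:records}
  $\EE X_1=\EE X_2=O(n\theta^{2/3})$.
\end{lemma}
\begin{IEEEproof}
  Take such a sequence with $J\geq1$. Keep only the non-records and
  the records that immediately precede a non-record. What remains
  consists of $i$ runs, where $1\leq i\leq J$. Each run is a record
  followed by non-records.

  There are at most $2^J$ choices for the run lengths, and at most
  $n^i/i!$ for the record values. A run never rises above its first
  term, so its total ascent is at most its descent. The $J$ increments
  within runs therefore have norm at most $4J$. By (\ref{eq:ball})
  there are at most $(10\eu)^J$ choices for them.

  Put $s=n/J$. By (\ref{eq:short}) there are at most $(Ks)^{i+J}$
  choices for the second coordinates. The expected number of sequences
  of distinct Poisson points at $i+J$ prescribed nodes, repeated or
  not, is $\theta^{i+J}$. Hence
  \begin{align*}
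    \Pr(X_1=J)&\leq(K^2s\theta)^J\sum_{i=1}^J\frac{J^i}{i!}
    (Ks^2\theta)^i\\
    &\leq\left(\eu K^3\max(s\theta,s^3\theta^2)\right)^J.
  \end{align*}
  If $J\geq n\theta^{2/3}$, then $s\theta^{2/3}\leq1$ and the maximum
  is at most $s\theta^{2/3}$. Now apply (\ref{eq:mean}) with
  $b=\eu K^3n\theta^{2/3}$.
\end{IEEEproof}

Let $Y$ be the greatest length, not exceeding $n$, of a sequence of
distinct dead nodes with descent at most $4n$ in each coordinate.

\begin{lemma}\label{lem:dead}
  $\EE Y=O(n\varepsilon)$.
\end{lemma}
\begin{IEEEproof}
  The row and column adjacent to the sink contain at most
  $2n\varepsilon$ marked nodes on average. Any other node is dead with
  probability at most $q^{-2}+2\varepsilon^2\leq3\varepsilon^2$. Split
  these other nodes into four classes by the parities of their
  coordinates. Within a class they are dead independently. For the
  analogue $Y'$ of $Y$ in one class, (\ref{eq:short}) gives
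  \begin{equation*}
    \Pr(Y'=j)\leq\left(\sqrt3Kn\varepsilon/j\right)^{2j}.
  \end{equation*}
  Apply (\ref{eq:mean}) and add the five contributions.
\end{IEEEproof}

\subsection{The loss over large fields}
\begin{IEEEproof}[Proof of Theorem \ref{thm:grid}]
  Process the nodes in ancestral order. Each replaces two of the $2n$
  current signals, so $M$ is a product of $2n\times2n$ matrices. Given
  an antichain $A$ of singular nodes, process first all nodes that
  strictly precede a member of $A$, and then $A$ itself. The members
  of $A$ act on disjoint pairs of signals, so their joint factor has
  rank at most $2n-|A|$. Thus $D\geq L$.

  Let $L^*$ be the largest size of an antichain of marked nodes. It
  has the same law as $L$. List the $m$ marked nodes of Lemma
  \ref{lem:cut} in the order in which their cells are first visited.
  The two coordinate sequences have descents at most $B_1$ and $B_2$,
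  and so at most $4m$. By (\ref{eq:long}),
  \begin{equation}\label{eq:rare}
    \Pr(m>n)\leq\sum_{j>n}(K^2\varepsilon)^j=O(\varepsilon).
  \end{equation}

  Suppose that $m\leq n$. Then $m'\leq Y$. Let $J_1$ and $J_2$ count
  the non-records in the two coordinates. The nodes that are records
  in both form an antichain, so $m\leq L^*+J_1+J_2$. Moreover
  $J_1-B_1/2\leq X_1$. Indeed, either the left side is at most zero,
  or $B_1<2J_1$, and then choosing a Poisson point at each listed node
  shows that $J_1\leq X_1$. In the same way $J_2-B_2/2\leq X_2$. Now
  (\ref{eq:cut}) gives
  \begin{equation*}
    2n-\Phi^*\leq L^*+X_1+X_2+Y.
  \end{equation*}
  When $m>n$ we use $2n-\Phi^*\leq2n$ and (\ref{eq:rare}). By Lemmas
  \ref{lem:pinch}, \ref{lem:records} and \ref{lem:dead},
  \begin{equation*}
    \EE D\leq\EE(2n-\Phi^*)\leq\EE L+O(nq^{-2/3}),
  \end{equation*}
  which is (\ref{eq:antichain}).

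  Let $\Lambda$ be the length of the longest increasing sequence of
  Poisson points, before rounding. Clearly $\Lambda\geq L^*$. After
  rounding, such a sequence has descent zero. Counting records as
  before gives $\Lambda\leq L^*+X_1+X_2$ if $\Lambda\leq n$. By
  (\ref{eq:long}), the event $\Lambda>n$ contributes at most
  $\sum_{j>n}j(K^2\theta)^j=O(\theta)$ to $\EE\Lambda$. Hence
  $\EE(\Lambda-L^*)=O(nq^{-2/3})$.

  The singular nodes and the occupied nodes have the same law. We may
  therefore couple the code with the Poisson process so that $L=L^*$,
  and then
  \begin{equation}\label{eq:couple}
    \EE|D-\Lambda|=O(nq^{-2/3}).
  \end{equation}

  Put $\lambda=n^2\theta$. The theorem of Baik, Deift and Johansson
  \cite{BaiDei99}, in its Poisson form, states that
  $(\Lambda-2\sqrt\lambda)/\lambda^{1/6}$ converges to the GUE
  Tracy--Widom law as $\lambda\to\infty$. In particular
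  $\Lambda/(2\sqrt\lambda)\to1$ in probability. Here
  $2\sqrt\lambda=2n/\sqrt q+O(nq^{-3/2})$. The error in
  (\ref{eq:couple}) is $o(n/\sqrt q)$ when $q\to\infty$. It is
  $o((n/\sqrt q)^{1/3})$ when $q/n^{4/3}\to\infty$. Both limits
  follow.
\end{IEEEproof}

It is also known that $\EE\Lambda\sim2\sqrt\lambda$ (see
\cite{BaiDei99}). So (\ref{eq:couple}) applies to a fixed field as
well. As $n\to\infty$, the expected fraction of capacity lost is
\begin{equation*}
  \frac{\EE D}{2n}=q^{-1/2}+O(q^{-2/3})+o(1).
\end{equation*}

\subsection{Small fields}
We return to the original coordinates. The failure model on $\Gamma_n$
is a portion of oriented bond percolation on $\ZZ^2$. Let $p_c$ be its
critical probability, and let $\tau$ be the supremum of the lengths of
surviving paths from a given node. We use three known facts.
\begin{itemize}
\item We have $p_c>1/2$, and $\Pr(\tau\geq j)$ decays exponentially in
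  $j$ for $p<p_c$ \cite{Dur84}.
\item For $p>p_c$, we have $\Pr(\tau=\infty)>0$, and
  $\Pr(j\leq\tau<\infty)$ decays exponentially \cite{Dur84}.
\item The probability $\Pr(\tau=\infty)$ is positive at $p=2/3$
  \cite{Lig95} and zero at $p=p_c$ \cite{BezGri90,DumTas18}. Hence
  $p_c<2/3$.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem \ref{thm:small}]
  Let $q=2$. Each row of $M$ is the transfer matrix for one source
  alone. By the equality case of Theorem \ref{thm:main}, it is
  non-zero with the probability that this source is connected to the
  sink at $p=1/2$. For a source entering at $(1,y)$ or $(y,1)$, this
  is at most $\Pr(\tau\geq n-y+1)$. These probabilities have a bounded
  sum, and the rank is at most the number of non-zero rows.

  For $q\geq3$, by (\ref{eq:lower}) it suffices to bound $\Phi(2/3)$
  from below. Fix $p\in(p_c,2/3)$ and use a standard restart argument.
  Explore the surviving paths from $(1,y)$, beginning with $y=1$. If
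  $\tau<\infty$, start again at $(1,y+\tau+1)$. No edge reachable from
  there has been examined, so the trials are independent.

  For small $a>0$ we have
  $\EE[\eu^{a(\tau+1)};\tau<\infty]<1$. The sum of $\tau+1$ over the
  unsuccessful trials therefore has an exponential moment. If this sum
  is less than $n$, an infinite surviving path starts at the head of a
  source edge, and it leaves the grid by an edge to the sink. Thus
  $\Pr(\Phi(p)=0)=O(\eu^{-an})$.

  We finish by sprinkling, as in \cite{AizCha83}. Pass from survival
  probability $2/3$ to $p$ by deleting each surviving random edge with
  probability $\delta=1-3p/2$. If $\Phi(2/3)\leq k$, some cut has at
  most $k$ surviving edges. Replace each source edge in it by the
  surviving edges that leave its head. This gives at most $2k$ random
  edges whose deletion disconnects the sink. Hence
  \begin{equation*}
    \Pr(\Phi(2/3)\leq k)\leq\delta^{-2k}\Pr(\Phi(p)=0).
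  \end{equation*}
  Take $k=\lfloor cn\rfloor$ with $c>0$ sufficiently small.
\end{IEEEproof}

\section{Concluding remarks}
For a single sink, choosing coefficients at random from $\FF_q$ costs
no more than losing each coded link with probability $1/q$. At bounded
in-degree, whether a fixed field suffices is therefore a question of
network reliability. The comparison does not supersede node-based
bounds such as \cite{GuaFu10}, which can be better when there are many
parallel edges.

On the square grid, the loss is close to the largest antichain of
singular nodes, and is thereby governed by longest increasing
subsequences. We do not claim that the exponent $2/3$ in
(\ref{eq:antichain}) is optimal. The fluctuations of the loss for
$q=O(n^{4/3})$, and in particular for a fixed field, are not
determined here.

\end{document}
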